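# A Short Proof of Stability Preservation in Stochastic $\mathcal H_2$ Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic gradient descent (SGD) minimizes the $\mathcal H_2$ norm of a parametrized system, a single noisy step can make the system unstable. Den Boef, Maubach, Schilders and van de Wouw gave a step size condition under which, with high probability, this never happens. We prove their theorem, with their constants, by applying one elementary inequality twice and summing expectations. The setting is theirs: the cost is continuous, it is Lipschitz continuous and Lipschitz smooth on sub-level sets, and the gradient estimate is unbiased with bounded variance there. Sub-level sets are taken to be closed, a convention that the original theorem leaves implicit and cannot do without. Our argument also covers steps that jump out of the region where the cost is smooth. It gives a smaller bound on the failure probability and doubles the cap on the step size.

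## 1 Introduction

Model reduction, controller synthesis and observer design can each be posed as the minimization of

$$c(\mu):=\tfrac12\|G(\mu)\|_{\mathcal H_2}^2 \tag{1}$$

over the parameter $\mu$ of a linear system $G(\mu)$, with $c(\mu)=\infty$ if $G(\mu)$ is unstable. For large-scale systems, Den Boef et al. [1] minimize (1) by SGD, estimating the gradient from randomly drawn frequencies. The estimate is meaningful only while the system is stable. Their main theorem [1, Section 5] therefore bounds the probability that the cost ever exceeds its initial value by more than a prescribed margin.

Three types of argument in the literature are relevant to this theorem. The first accumulates the noise in auxiliary processes and controls them through nested events. It is used by Mertikopoulos et al. [2, Theorem 4] and extended in [3]. The proof in [1, Appendix A], which is the only proof of the theorem known to us, is of this type. It involves three lemmas, four cumulative processes and three families of events.

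The second type, common in linear-quadratic control [4,5], turns the stopped cost itself into a supermartingale. This is short, but the resulting bound contains the ratio of the initial value to the exit level. That ratio does not decrease with the step size, so the bound does not give arbitrary confidence for a prescribed margin.

The third type adds a stopping time or event that excludes large gradient estimates [6,7]. This keeps each step inside a region where the cost is smooth, and requires a separate estimate for the excluded outcomes. Long steps are also an issue in [1]. There, the smoothness constant of a sub-level set is used along segments that have not been shown to lie in that set.

In this paper, we replace these constructions by a single Lyapunov function: the squared excess of the cost over its initial value, capped at the exit level. The function starts at zero, and the cap accounts for long steps. In the setting of Sections 2 and 3 (closed sub-level sets on which the cost is Lipschitz and smooth, and unbiased estimates of bounded variance), we contribute the following:

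1. We give a self-contained proof of the theorem of [1]. It needs no cumulative noise process, martingale inequality or truncation of the noise.
2. The same proof allows step sizes up to $2/L$ instead of $1/L$, where $L$ is the smoothness constant. Its bound on the failure probability is proportional to the noise variance.

The ingredients have precedents. Bounding an exit probability by the expected growth of a stopped Lyapunov function is Kushner's method [8]. Bottou [9] applies a squared positive part to $\|\mu\|^2$ to confine SGD. Following a segment until it leaves a sub-level set is standard for deterministic gradient methods, see, e.g., [10]. The splitting of an iteration into a gradient part and a noise part is taken from [1]. Our contribution is to combine these through a capped descent inequality (Lemma 3) that holds for steps of any length.

Section 2 gives the assumptions and Section 3 recalls the SGD scheme. The results are stated in Section 4, and Section 5 concludes. Appendix A contains the complete proof, and Appendix B examines the boundary of the parameter domain.

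Throughout, $\|\cdot\|$ is the Euclidean norm, $a_+:=\max\{a,0\}$, and $[x,y]$ is the segment between the vectors $x$ and $y$.

## 2 Problem formulation

The parameter ranges over an open set $\mathcal D\subseteq\mathbb R^{n_\mu}$, and we set $c=\infty$ outside $\mathcal D$. We use only the following properties of the cost, so the normalization in (1) plays no role.

**Assumption 1.** The function $c:\mathbb R^{n_\mu}\to[0,\infty]$ is continuous.

**Assumption 2.** The function $c$ is differentiable wherever it is finite. For each $C<\infty$, there are $K,L\in(0,\infty)$ such that all $x,y\in\{c\le C\}$ satisfy

$$|c(x)-c(y)|\le K\|x-y\|,\qquad \|\nabla c(x)-\nabla c(y)\|\le L\|x-y\|. \tag{2}$$

For $\mathcal D=\mathbb R^{n_\mu}$, these are exactly the regularity assumptions of the theorem in [1]. For other domains, Assumption 1 says that $c$ is continuous on $\mathcal D$ and that its sub-level sets are closed in $\mathbb R^{n_\mu}$. Closedness is not listed as a hypothesis in [1], but it is presupposed in [1, Section 2], where the sub-level sets of a coercive cost are said to be compact. Appendix B shows that the theorem is false if closedness is simply dropped, and proves what holds in that case. We assume neither convexity nor coercivity.

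Since a finite cost implies stability, the question is the following:

*How likely is SGD to ever leave a sub-level set, if bounds on the cost and on the noise are available only inside that set?*

## 3 Stochastic gradient descent in dynamical problems

Given $\mu_0$ and deterministic step sizes $\alpha_k$, the scheme is

$$\mu_{k+1}=\mu_k-\alpha_k\widehat{\nabla c}(\mu_k)=\mu_k-\alpha_k\nabla c(\mu_k)+\alpha_kZ_k, \tag{3}$$

where $Z_k:=\nabla c(\mu_k)-\widehat{\nabla c}(\mu_k)$ is the estimation error. In [1], each iteration draws new independent frequencies $\omega_1,\dots,\omega_M$ from a density $p$ and sets

$$\big[\widehat{\nabla c}(\mu)\big]_j=\frac1M\sum_{m=1}^M\frac{\operatorname{Re}\operatorname{tr}\big(G(\mu;i\omega_m)\,\frac{\partial G}{\partial\mu_j}(\mu;i\omega_m)^*\big)}{2\pi\,p(\omega_m)}. \tag{4}$$

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the samples drawn before iteration $k$. Whenever $\mu_k$ lies in the sub-level set under consideration, we require:

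- **(P1) Unbiased estimate:** $\mathbb E[Z_k\mid\mathcal F_k]=0$.
- **(P2) Bounded variance:** $\mathbb E[\|Z_k\|^2\mid\mathcal F_k]\le\sigma^2$.

Both are premises of the theorem in [1]. Property (P2) defines the constant $\sigma$ in its statement, and (P1) is the standing requirement on the estimator that its proof uses. No other feature of (4) is needed.

## 4 Stability guarantees

Our main result bounds the exit probability for an arbitrary margin $h$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $c(\mu_0)<\infty$ and $h>0$, and define*

$$\mathcal U:=\{\mu\mid c(\mu)<c(\mu_0)+h\}.$$

*Let (2), (P1) and (P2) hold on $\mathcal U$ with constants $K,L,\sigma$. If the step sizes are square-summable and $0\le\alpha_k\le2/L$ for all $k$, then*

$$\mathbb P[\mu_k\notin\mathcal U\text{ for some }k]\le\sigma^2\Big(\frac{K^2}{h^2}+\frac Lh\Big)\sum_{k=0}^\infty\alpha_k^2. \tag{5}$$

**Proof.** The proof is given in Appendix A.

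The theorem of [1] follows by choosing $h$.

**Corollary 2** (stability preservation theorem of [1])**.** *Let Assumptions 1 and 2 hold, and let $c(\mu_0)<\infty$ and $\varepsilon,\delta>0$. Let (2), (P1) and (P2) hold on $\{c\le c(\mu_0)+\sqrt\varepsilon+\varepsilon\}$ with constants $K,L,\sigma$. If $0\le\alpha_k\le1/L$ for all $k$ and*

$$\sum_{k=0}^\infty\alpha_k^2\le\frac{\delta\varepsilon}{R_*},\qquad R_*:=K^2\sigma^2+2L(K^2+\sigma^2), \tag{6}$$

*then*

$$\mathbb P\big[c(\mu_k)\le c(\mu_0)+\sqrt\varepsilon+\varepsilon\text{ for all }k\big]\ge1-\delta.$$

*On this event, every $G(\mu_k)$ is asymptotically stable.*

**Proof.** Take $h=\sqrt\varepsilon+\varepsilon$. Then $h^2\ge\varepsilon$ and $h\ge\varepsilon$, so

$$\sigma^2\Big(\frac{K^2}{h^2}+\frac Lh\Big)\le\frac{\sigma^2(K^2+L)}{\varepsilon}\le\frac{R_*}{\varepsilon}.$$

By (6), the right-hand side of (5) is at most $\delta$. ∎

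This calculation shows that $R_*$ may be replaced by $\sigma^2(K^2+L)$. In particular, the term $2LK^2$, which is present even for exact gradients, is unnecessary.

The cap $2/L$ in Theorem 1 cannot be raised. For $c(\mu)=L\mu^2/2$, $\mu_0\ne0$ and exact gradients, a step $\alpha_0>2/L$ increases the cost, which violates (5) for small $h$.

## 5 Concluding remarks

Under the assumptions of Theorem 1, stability preservation rests on two facts about the capped squared excess of the cost. An exact gradient step does not increase it, and zero-mean noise increases its expectation by $O(\alpha_k^2)$. Neither fact uses the structure of the $\mathcal H_2$ norm, so the bound (5) holds for any cost and estimator that satisfy the same assumptions. We have not revisited the results of [1] on convergence and saddle avoidance.

## A Proof of the stability guarantee

We need one lemma. It says that if a function is smooth below some level, then after capping at that level it satisfies the usual descent inequality for every step.

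**Lemma 3.** *Let $g:\mathbb R^{n}\to[0,\infty]$ be continuous and let $b<\infty$. Suppose that $g$ has a $\Lambda$-Lipschitz gradient on the open set $\{g<b\}$. If $g(x)<b$, then for every $v\in\mathbb R^n$,*

$$\min\{g(x+v),\,b\}\le g(x)+\nabla g(x)^{\mathrm T}v+\tfrac\Lambda2\|v\|^2.$$

**Proof.** Write $\Delta:=\nabla g(x)^{\mathrm T}v+\frac\Lambda2\|v\|^2$. Let $t$ be the smallest number in $(0,1]$ with $g(x+tv)=b$, or $t=1$ if there is none. By continuity, $g(x+sv)<b$ for $0\le s<t$. For these $s$, we thus have $\frac{d}{ds}g(x+sv)\le\nabla g(x)^{\mathrm T}v+s\Lambda\|v\|^2$. Integrating and using $t^2\le t$ gives

$$g(x+tv)-g(x)\le t\Delta.$$

If $t=1$, the claim follows. If $t<1$, then $0<b-g(x)\le t\Delta$. Hence $\Delta>0$ and $b\le g(x)+\Delta$. ∎

We prove Theorem 1 in three steps:

1. The squared excess $V$ of the cost is smooth on $\mathcal U$.
2. Lemma 3, applied to $c$ and then to $V$, bounds the effect of one iteration.
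3. Summing expectations gives (5).

**Step 1** · Define

$$d(\mu):=\big(c(\mu)-c(\mu_0)\big)_+,\qquad V:=d^2.$$

Then $V$ is continuous with values in $[0,\infty]$, $V(\mu_0)=0$ and $\{V<h^2\}=\mathcal U$. On the open set $\mathcal U$, the function $d$ is $K$-Lipschitz, $d<h$ and $\|\nabla c\|\le K$. Since $a\mapsto(a_+)^2$ has derivative $2a_+$, we have $\nabla V=2d\,\nabla c$ on $\mathcal U$. Therefore, for $x,y\in\mathcal U$,

$$
\begin{aligned}
\|\nabla V(x)-\nabla V(y)\|&\le2|d(x)-d(y)|\,\|\nabla c(x)\|+2d(y)\,\|\nabla c(x)-\nabla c(y)\|\\
&\le2(K^2+hL)\|x-y\|.
\end{aligned}\tag{A.1}
$$

**Step 2** · Let $\mu_k\in\mathcal U$ and put $\nu_k:=\mu_k-\alpha_k\nabla c(\mu_k)$, so that $\mu_{k+1}=\nu_k+\alpha_kZ_k$. Lemma 3 for $g=c$, together with $0\le\alpha_k\le2/L$, gives

$$\min\{c(\nu_k),\,c(\mu_0)+h\}\le c(\mu_k)-\alpha_k\big(1-\tfrac12L\alpha_k\big)\|\nabla c(\mu_k)\|^2\le c(\mu_k).$$

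As $c(\mu_k)<c(\mu_0)+h$, this forces $c(\nu_k)\le c(\mu_k)$. Hence $\nu_k\in\mathcal U$ and $V(\nu_k)\le V(\mu_k)$. By (A.1), Lemma 3 for $g=V$ at the point $\nu_k$ now gives

$$\min\{V(\mu_{k+1}),\,h^2\}\le V(\mu_k)+\alpha_k\nabla V(\nu_k)^{\mathrm T}Z_k+(K^2+hL)\alpha_k^2\|Z_k\|^2. \tag{A.2}$$

**Step 3** · Freeze the sequence at its first iterate outside $\mathcal U$. This does not change the event in (5). Let $W_k:=\min\{V(\mu_k),h^2\}$. We claim that

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k+(K^2+hL)\sigma^2\alpha_k^2. \tag{A.3}$$

If $\mu_k\notin\mathcal U$, then $W_{k+1}=W_k=h^2$. If $\mu_k\in\mathcal U$, then (A.3) follows from (A.2), (P1) and (P2), because $\nabla V(\nu_k)$ is bounded and $\mathcal F_k$-measurable. Since $W_0=0$, taking expectations and summing gives

$$h^2\,\mathbb P[\mu_N\notin\mathcal U]\le\mathbb E[W_N]\le(K^2+hL)\sigma^2\sum_{k=0}^{N-1}\alpha_k^2.$$

For the frozen sequence, the events $\{\mu_N\notin\mathcal U\}$ increase to the event in (5). Letting $N\to\infty$ proves Theorem 1. ∎

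## B The boundary of the parameter domain

This appendix is not used in the proof above. It concerns costs that are continuous on $\mathcal D$ but whose sub-level sets need not be closed in $\mathbb R^{n_\mu}$.

### B.1 A condition at the boundary is necessary

Take $\mathcal D=(1,\infty)$ and $G(\mu;s)=2\mu/(s+1)$ for $\mu\in\mathcal D$. Then $c(\mu)=\mu^2$ is continuous on $\mathcal D$, is coercive, and satisfies Assumption 2 with $L=2$. For $p(\omega)=1/(\pi(1+\omega^2))$, the estimate (4) equals $2\mu$ for every sample, so $Z_k=0$.

The step sizes $\alpha_k=a/(k+1)$ meet the conditions of Corollary 2 for small $a\in(0,\frac12)$. However, $\mu_0\prod_{j<k}(1-2\alpha_j)\to0$, so the iterates leave $\mathcal D$ with certainty. Outside $\mathcal D$, the system may be unstable or undefined. Continuity on $\mathcal D$ alone is therefore insufficient.

### B.2 Arbitrary open domains

The bound remains valid up to the moment the path leaves $\mathcal D$. To show this, we discard paths on exit, a device also used in [11]. Call iteration $k$ *admissible* if $\mu_k\in\mathcal U$ and both $[\mu_k,\nu_k]$ and $[\nu_k,\mu_{k+1}]$ lie in $\mathcal D$.

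**Proposition 4.** *In Theorem 1, replace Assumption 1 by continuity of $c$ on $\mathcal D$. Then the right-hand side of (5) bounds the probability that, for some $N$, iterations $0,\dots,N-1$ are admissible and $\mu_N\notin\mathcal U$. If $\mathcal D$ is convex and the iterates almost surely lie in $\mathcal D$, then the conclusions of Theorem 1 and Corollary 2 hold unchanged.*

**Proof.** The proof of Lemma 3 uses continuity only along $[x,x+v]$, so it applies to every segment in $\mathcal D$. Define $W_k$ as in Step 3, with one change: if $\mu_k\in\mathcal U$ and iteration $k$ is not admissible, set $W_j:=0$ for all $j>k$.

It suffices to check (A.3) when $\mu_k\in\mathcal U$ and all earlier iterations are admissible, since otherwise $W_{k+1}=W_k$. Whether $[\mu_k,\nu_k]\subset\mathcal D$ is determined by $\mathcal F_k$. If this inclusion fails, then $W_{k+1}=0$ and (A.3) holds.

If the inclusion holds, then $\nu_k\in\mathcal U$ and $V(\nu_k)\le V(\mu_k)$, as in Step 2. The right-hand side of (A.2) is then at least

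$$\big(d(\nu_k)+\alpha_k\nabla c(\nu_k)^{\mathrm T}Z_k\big)^2\ge0.$$

It therefore bounds $W_{k+1}$ whether or not $[\nu_k,\mu_{k+1}]\subset\mathcal D$, and (A.3) follows. Summing as in Step 3 bounds the probabilities of the increasing events $\{W_N=h^2\}$, whose union is the event in the first claim.

For the second claim, (P1) gives $\nu_k=\mathbb E[\mu_{k+1}\mid\mathcal F_k]$ when $\mu_k\in\mathcal U$. By the separating hyperplane theorem, the mean of an integrable distribution on an open convex set belongs to that set. Thus $\nu_k\in\mathcal D$, and by convexity every iteration up to the first exit from $\mathcal U$ is almost surely admissible. ∎
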